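# Generalized Convexity and Optimality Conditions for Gaussian Quadratic Vector Problems: The Threshold in Terms of the Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a nonconvex problem has the generalized convexity under which globally efficient solutions admit multipliers. The criteria are $m\ge3$ independent quadratic forms from the Gaussian orthogonal ensemble on the unit sphere of $\mathbb R^n$. They are ordered by a closed pointed convex cone $C$ with nonempty interior, and both $m$ and $C$ may depend on $n$. Let $\omega(C)$ be the probability that a random two-dimensional subspace misses $\operatorname{int}C$. With probability at least $1-cn^{1/3}\omega(C)$, where $c$ is absolute, the problem is $C$-convexlike and every globally efficient solution has a strictly positive multiplier. If $n^{1/3}\omega(C)\to\infty$, then with probability tending to one the problem is not $C$-subconvexlike and, provided $m\le n/2$, some globally efficient solution has no such multiplier. We give applications to a class of constrained equilibrium problems and to correlated criteria.

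## 1. Introduction

In this paper $D$ is the unit sphere of $\mathbb R^n$, $n\ge2$. An *ordering cone* is a closed pointed convex cone with nonempty interior in a Euclidean space. Let $C\subset Y$ and $K\subset Z$ be ordering cones, let $g:D\to Z$, and let $F:D\times D\to Y$ vanish on the diagonal. Put $A=\{x\in D:g(x)\in-K\}$. The vector equilibrium problem with constraints asks for $\bar x\in A$ with

$$F(\bar x,y)\notin-H\setminus\{0\},\quad\forall y\in A.\tag{VEPC}$$

The point $\bar x$ is *globally efficient* if this holds for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$. The case $F(x,y)=f(y)-f(x)$, $A=D$, is the vector optimization problem (VOP).

Extending work of Gong [2], Qiu [1] characterized global efficiency by a Lagrange multiplier rule under Slater's condition and generalized cone-subconvexlikeness. This hypothesis is the weakest in a chain of conditions [3–5] introduced to reach nonconvex problems. It is therefore natural to ask how many nonconvex problems these conditions reach, and whether the multiplier rule survives when they fail.

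Indefinite quadratic mappings are the classical test case. Two quadratic forms have a convex joint range on $D$ when $n\ge3$ [6]. For more forms, convexity is linked to the multiplicity of an extreme eigenvalue; see Gutkin, Jonckheere, and Karow [7]. For random data, Burer and Ye [8] and Wang and Kılınç-Karzan [9] obtained exactness of the semidefinite relaxation with high probability when there are few constraints. Those results concern one optimal solution, whereas convexlikeness concerns all weights at once. Mean numbers of eigenvalue coincidences in two-parameter random families were studied by Wilkinson and Austin [10] and by Breiding, Kozhasov, and Lerario [11]. A mean, however, does not show that a coincidence is likely.

We consider $Y=\mathbb R^m$, $m\ge3$, and

$$f(x)=(x^TQ_1x,\dots,x^TQ_mx),\tag{1.1}$$

where the $Q_i$ are independent matrices from the Gaussian orthogonal ensemble (GOE). The relevant measure of the ordering cone is

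$$\omega(C)=\mathbb P(E\cap\operatorname{int}C=\emptyset),\tag{1.2}$$

where $E$ is a uniformly distributed two-dimensional subspace of $\mathbb R^m$.

We first show that, for $m\le n/2$, convexlikeness is almost surely necessary as well as sufficient for the multiplier rule to hold at all globally efficient solutions of (VOP). We then prove the main result, Theorem 3.2: for arbitrary $m\ge3$ and $C$, the probability of convexlikeness tends to one if $n^{1/3}\omega(C)\to0$ and to zero if $n^{1/3}\omega(C)\to\infty$. Section 4 treats constraints and correlated criteria.

## 2. Preliminaries and Definitions

Let $C^*$ be the dual cone of $C$. The strictly positive functionals on $C$ form the set $C^{+i}=\operatorname{int}C^*$. Write $\operatorname{cone}_+(M)=\{ty:t>0,\ y\in M\}$. We use the set form of the convexity notions; see [1, Remark 2.3 and Lemma 2.5].

*Definition 2.1.* A mapping $f:D\to Y$ is

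1. *$C$-convexlike* if $f(D)+C$ is convex;
2. *$C$-subconvexlike* if $f(D)+\operatorname{int}C$ is convex;
3. *generalized $C$-subconvexlike* if $\operatorname{cone}_+(f(D))+\operatorname{int}C$ is convex.

Each property implies the next. A *multiplier* of $\bar x$ for (VOP) is a vector $\varphi\in C^{+i}$ such that $\bar x$ minimizes $\langle\varphi,f\rangle$ on $D$.

A GOE matrix is a standard Gaussian vector in the space of real symmetric matrices with inner product $\operatorname{tr}(XX')$. Put $Q(u)=\sum u_iQ_i$, so that $\langle u,f(x)\rangle=x^TQ(u)x$. Orthonormal vectors $u$ give independent GOE matrices.

Eigenvalues are ordered $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_j$. The *gap* $\delta=\lambda_2-\lambda_1$ is a positively homogeneous, $\sqrt2$-Lipschitz function of the matrix. A vector $u\ne0$ is a *crossing* if $\delta(Q(u))=0$. For a GOE matrix, let $p(r)=\mathbb P(\delta\le r)$ and let $\gamma=\gamma_n$ be the median of $\delta$.

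The Gaussian width of a compact set is $w(M)=\mathbb E\max_{v\in M}\langle\xi,v\rangle$, with $\xi$ standard Gaussian. The letters $c,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line. We write $s\ll t$ for $s/t\to0$, and $s\asymp t$ for $t/c\le s\le ct$.

We use the following known results.

**(F1)** The variable $n^{1/6}\delta$ converges in law to a variable with values in $(0,\infty)$ [12]. Hence $\gamma\asymp n^{-1/6}$, and $\delta/\gamma$ is tight.

**(F2)** For compact $U$ and $u_0\in U$, there are sets $U_k\subset U$ with $U_0=\{u_0\}$, $|U_k|\le2^{2^k}$, and $\sup_{u\in U}\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,U_k)\le cw(U)$ [13].

**(F3)** Marginals of log-concave functions are log-concave [14]. A log-concave probability measure on an interval of length $\ell$ satisfies $\operatorname{Var}G\le c\ell^2\,\mathbb E(G')^2$ [15].

**(F4)** Let $\phi=\sum_j\phi^{(j)}$ be the Hermite expansion of a square integrable function of a GOE matrix. Then $\mathbb E\|\nabla\phi^{(j)}\|^2=j\|\phi^{(j)}\|_2^2$, and these gradients are mutually orthogonal. For unit vectors $u,u'$ we have $\mathbb E\,\phi(Q(u))\phi(Q(u'))=\sum_j\langle u,u'\rangle^j\|\phi^{(j)}\|_2^2$ [16].

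**Lemma 2.2.** *The following hold almost surely.*

(i) *If $u\ne0$ and $V$ is an eigenspace of $Q(u)$, then every traceless symmetric form on $V$ is the traceless part of the compression of some $Q(v)$ to $V$.*

(ii) *If $C^*$ contains a crossing, then $\operatorname{int}C^*$ contains one at which $\lambda_1$ has multiplicity exactly two.*

(iii) *If $m\le n/2$ and $u,u'$ are linearly independent, then $Q(u)$ and $Q(u')$ have no common eigenvector.*

*Proof.* (i) Consider the matrices for which a given block of consecutive eigenvalues coincide and differ from the others. They form a submanifold. Locally it is the zero set of the map $\Theta$ that takes the traceless part of the restriction to the corresponding spectral subspace, in a smooth orthonormal frame. At a zero, the differential of $\Theta$ is the traceless compression. The map $(Q_1,\dots,Q_m,u)\mapsto Q(u)$ is a submersion for $u\neq0$, so (i) follows from the parametric transversality theorem.

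(ii) Fix $u_*\in\operatorname{int}C^*$ and $y_*\in\operatorname{int}C$. For $s>0$, the map $L_su=u+s\langle u,y_*\rangle u_*$ sends $C^*\setminus\{0\}$ into $\operatorname{int}C^*$. The law of $Q\circ L_s$ tends to that of $Q$ in total variation as $s\to0$. Thus $C^*$ and its interior contain a crossing with the same probability. By (i), $\Theta\circ Q$ is a submersion at a crossing, so there are crossings of multiplicity exactly two arbitrarily close to it.

(iii) For a fixed plane of weights and a fixed $x\in D$, having $x$ as a common eigenvector imposes $2(n-1)$ independent linear conditions. The pairs (plane, $x$) form a manifold of dimension $2(m-2)+n-1<2(n-1)$. The exceptional tuples therefore have measure zero. □

The vector $u$ lies in the kernel of the linear map in (i). Hence, for $m=3$, there are no triple eigenvalues, and double ones occur at finitely many points of $S^2$. Each such point is a nondegenerate zero of $\Theta\circ Q$.

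Put

$$\zeta=\Big(\frac{\lambda_1+\lambda_2}2,\lambda_3,\dots,\lambda_n\Big),\qquad \Sigma=\sum_{j\ge3}\frac1{(\lambda_j-\lambda_1)(\lambda_j-\lambda_2)}.$$

**Lemma 2.3.** *For a GOE matrix the following hold.*

(i) *Given $\zeta$, the law of $\delta$ is log-concave, and $\mathbb P(\delta\le r\mid\zeta)/r^2$ is nonincreasing in $r$.*

(ii) *For $\tau\in[1/2,1]$, the law of $(\tau\delta,\zeta)$ is at most four times the law of $(\delta,\zeta)$.*

(iii) $\frac12\min(1,r/\gamma)^2\le p(r)\le c(r/\gamma)^2$.

(iv) *For $r\le\gamma$,*

$$\mathbb E[\delta^{-1};\,\delta\le r]\le\frac{cr}{\gamma^2},\qquad \mathbb E\Big[1+\Sigma+\frac{\sqrt\Sigma}\delta;\ \delta\le r\Big]\le\frac c{\gamma^2}\sqrt{\frac r\gamma}.\tag{2.1}$$

*Proof.* The ordered eigenvalues have density proportional to $\prod_{i<j}(\lambda_j-\lambda_i)e^{-\sum\lambda_i^2/2}$. So $(\delta,\zeta)$ has density $\delta\,k(\delta,\zeta)$ with $k$ jointly log-concave. With $\mu=(\lambda_1+\lambda_2)/2$, on the support of $k$ we have

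$$k=k_0(\zeta)\,e^{-\delta^2/4}\prod_{j\ge3}\big((\lambda_j-\mu)^2-\delta^2/4\big).$$

Thus $k$ is continuous and nonincreasing in $\delta\ge0$, and

$$-2\,\partial_\delta k=(1+\Sigma)\,\delta k.\tag{2.2}$$

This gives (i), (ii), and the lower bound in (iii).

The function $\kappa(\delta)=\int k\,d\zeta$ is nonincreasing and log-concave. Write $\kappa(\gamma)=\kappa(0)e^{-t}$. Then $\kappa(x)\ge\kappa(0)e^{-tx/\gamma}$ for $x\le\gamma$, and the reverse inequality holds for $x\ge\gamma$. Since $\gamma$ is the median, $\int_0^1xe^{-tx}dx\le\int_1^\infty xe^{-tx}dx$, which forces $t<2$. Consequently $\kappa(0)\le e^2/\gamma^2$. This proves the rest of (iii) and the first bound in (2.1).

By (2.2), for $r\le\gamma$,

$$\mathbb E[1+\Sigma;\,\delta\le r]=2(\kappa(0)-\kappa(r))\le cr/\gamma^3.$$

By Cauchy–Schwarz, the range $2^{-j-1}r<\delta\le2^{-j}r$ contributes at most $c\gamma^{-2}(2^{-j}r/\gamma)^{1/2}$ to $\mathbb E[\sqrt\Sigma/\delta]$. Summing over $j\ge0$ completes (2.1). □

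The next lemma is a planar case of the Dvoretzky–Milman theorem.

**Lemma 2.4.** *Let $M$ be compact and convex, with $|v|\le b$ on $M$ and $w=w(M)>0$. Let $J$ be a standard Gaussian linear map into a plane. With probability at least $1-c(b/w)^2$, the set $JM$ contains the disc of radius $w/2$ about the origin.*

*Proof.* In each unit direction, the support function of $JM$ has mean $w$ and, by the Gaussian Poincaré inequality, variance at most $b^2$. With the stated probability it lies in $[0.9w,1.1w]$ in 100 equally spaced directions. Then $JM$ lies in the disc of radius $2w$. Its support function is therefore $2w$-Lipschitz, and exceeds $w/2$ in every direction. □

We next combine the Maurey–Pisier rotation argument [17] with chaining. The point is to retain the factor $p(r)$.

**Lemma 2.5.** *Let $U\subset S^{m-1}$ be compact, $u_0\in U$, and $\psi(u)=\min(\delta(Q(u)),r)$. For $t\ge1$,*

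$$\mathbb P\Big(\sup_U|\psi-\psi(u_0)|>c_1t\,w(U)\Big)\le p(r)e^{-t^2}.\tag{2.3}$$

*Moreover, $U$ contains a crossing with probability at most $c\,w(U)^2/\gamma^2$.*

*Proof.* Join $u$ to $u'$ by a shortest unit speed geodesic $u(s)$, of length $\ell\le\frac\pi2|u-u'|$. Given $Q(u(s))$, the derivative of $\psi(u(s))$ is a centered Gaussian of variance $2\cdot1_{\{\delta<r\}}$. Apply Jensen's inequality with the convex function $e^{x^2/8}-1$ to $X=(\psi(u')-\psi(u))/\ell$. It gives

$$\mathbb E\big(e^{X^2/8}-1\big)\le(\sqrt2-1)p(r).$$

Hence $\mathbb P(|X|>x)\le p(r)e^{-x^2/8}$ for $x\ge4$.

Use this with $x=8t2^{k/2}$ for all pairs in $U_k\times U_{k+1}$, where the $U_k$ come from (F2). The exceptional probability is at most $p(r)\sum_k2^{3\cdot2^k}e^{-8t^22^k}\le p(r)e^{-t^2}$. Off this event, telescoping along nearest points in the sets $U_k$ gives (2.3).

The last assertion is trivial if $U$ is a point. Otherwise take $t=1$ and $r=2c_1w(U)$. A crossing forces either $\delta(Q(u_0))\le r$ or the event in (2.3). Now use Lemma 2.3(iii). □

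The next three lemmas concern sequences indexed by $n\to\infty$. The first uses a variance bound in the spirit of Kipnis and Varadhan [18].

**Lemma 2.6.** *Let $I$ be a great circle arc of length $\ell\le1$. Assume $r\le\gamma$ and $\ell r\gg\gamma^2$. For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that for large $n$, with probability at least $1-\varepsilon$, the inequality $\delta(Q(u))\le r$ holds on a fraction at least $c_\varepsilon(r/\gamma)^2$ of $I$.*

*Proof.* By (F1), choose $L\ge1$ with $\mathbb P(\delta>L\gamma)\le\varepsilon/12$ for all $n$. Let $N$ be the least integer with $2^Nr\ge L\gamma$. For $0\le k\le N$ put

$$p_k=\mathbb P(\delta\le2^kr\mid\zeta),\qquad\psi_k=p_k^{-1}\,1_{\{p_N\ge1/2\}}\,1_{\{\delta\le2^kr\}}.$$

By Lemma 2.3(i), $p_k\ge4^{k-N}p_N$. So $\phi_k=\psi_k-\psi_{k+1}$ satisfies $\|\phi_k\|_2^2\le2\cdot4^{N-k}$. It has mean zero given $\zeta$, and it vanishes for $\delta>2^{k+1}r$.

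Let $G$ be a polynomial invariant under orthogonal conjugation. Then $|\partial_\delta G|\le\|\nabla G\|$. Applying (F3) on $[0,2^{k+1}r]$, conditionally on $\zeta$, we get

$$|\mathbb E\phi_kG|\le c2^kr\,\|\phi_k\|_2\|\nabla G\|_2.$$

The Hermite components of $\phi_k$ are invariant. Take $G=\sum_{1\le j\le q}\phi_k^{(j)}/j$ and let $q\to\infty$. By (F4), $\sum_jj^{-1}\|\phi_k^{(j)}\|_2^2\le(c2^kr)^2\|\phi_k\|_2^2$. Cauchy–Schwarz then gives

$$\sum_{j\ge1}j^{-1/2}\|\phi_k^{(j)}\|_2^2\le c2^kr\|\phi_k\|_2^2\le cr4^N2^{-k}.$$

Let a bar denote the average over $I$. Since $\int_{-1}^1\cos^js\,ds\le cj^{-1/2}$, (F4) yields $\|\bar\phi_k\|_2^2\le cr4^N2^{-k}/\ell$. By the triangle inequality,

$$\|\bar\psi_0-\bar\psi_N\|_2^2\le\frac{cr4^N}\ell\le\frac{cL^2\gamma^2}{\ell r}\to0.$$

Markov's inequality gives $\mathbb P(p_N<1/2)\le\varepsilon/6$. Hence $\mathbb P(\psi_N<1)\le\varepsilon/4$, and so $\mathbb P(\bar\psi_N<1/2)\le\varepsilon/2$. Thus $\bar\psi_0\ge1/4$ with probability at least $1-\varepsilon$ for large $n$. Finally, $\psi_0\le8L^2(\gamma/r)^21_{\{\delta\le r\}}$. □

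We now pass from small gaps to crossings. Both arguments build on the sign change of an eigenvector around a crossing, due to Herzberg and Longuet-Higgins [19].

**Lemma 2.7.** *Let $|u_0|=1$, and let $R\subset\{u_0+v:v\perp u_0,\ |v|\le1\}$ be a rectangle with sides $a\ge b$, where $ab\gg\gamma^2$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that for large $n$, with probability at least $1-\varepsilon$, $R$ contains at least $c_\varepsilon ab/\gamma^2$ crossings.*

*Proof.* Project $R$ radially to the unit sphere $S^2$ of its span. This distorts lengths by bounded factors and sends segments to great circle arcs. Let $R_0$ be the image of the concentric rectangle of half the size. Choose a Lipschitz function $0\le\eta\le1$, supported in the image of $R$ and equal to one on $R_0$, with $\int|d\eta|\le ca$. Since $a\gg\gamma$, we can choose $r\ll\min(b,\gamma)$ with $ar\gg\gamma^2$.

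At $u\in S^2$, take a positively oriented orthonormal tangent frame $(e,e')$. The matrices $B=Q(e)$ and $B'=Q(e')$ are independent GOE matrices, independent of $Q(u)$. Write them in an eigenbasis of $Q(u)$, and set

$$z(B)=(B_{22}-B_{11},\,2B_{12}),\qquad\Delta=\det(z(B),z(B')),$$

$$\theta=-2\langle dv_1,v_2\rangle=\frac{2(dQ)_{12}}\delta.$$

Then $\delta\,d\delta\wedge\theta=\Delta\,dS$, where $dS$ is the area form. The number $\Delta$ is unchanged by rotating the basis of $V=\operatorname{span}(v_1,v_2)$. Both $\Delta$ and $\theta$ change sign when $v_1$ or $v_2$ does. Hence

$$\alpha=(1-\delta^2/r^2)_+\tanh(\Delta)\,\theta$$

is a well-defined, locally Lipschitz one-form off the finite set where $\lambda_1=\lambda_2$ or $\lambda_2=\lambda_3$. We have

$$d\alpha=\Big(-\frac2{r^2}1_{\{\delta<r\}}\,\Delta\tanh\Delta+\mathcal E\Big)dS,\qquad|\mathcal E|\le1_{\{\delta<r\}}\big(|d\Delta||\theta|+|d\theta|\big).\tag{2.4}$$

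We first estimate $\mathcal E$, conditionally on $Q(u)$. For $j\ne i$ we have $\langle dv_i,v_j\rangle=(dQ)_{ij}/(\lambda_i-\lambda_j)$. Also

$$d\theta=2\sum_{j\ge3}\langle dv_1,v_j\rangle\wedge\langle dv_2,v_j\rangle.$$

So $|d\theta|$ has conditional mean at most $c\Sigma$.

To differentiate $\Delta$ in the direction $e$, transport the tangent frame parallelly, so that $\dot B=-Q(u)$ and $\dot B'=0$. Use the moving orthonormal basis of $V$ that starts at $(v_1,v_2)$ with derivatives $\sum_{j\ge3}B_{ij}v_j/(\lambda_i-\lambda_j)$, $i=1,2$. The derivative of $B_{22}-B_{11}$ is

$$-\delta+2\sum_{j\ge3}\Big(\frac{B_{2j}^2}{\lambda_2-\lambda_j}-\frac{B_{1j}^2}{\lambda_1-\lambda_j}\Big),$$

whose conditional mean is $-\delta(1+\Sigma)$. The derivatives of the other three entries of $z(B),z(B')$ are similar sums of products of distinct Gaussian entries, and have mean zero. Terms with different $j$ are independent. Hence all four standard deviations are at most

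$$c\Big(\sum_{j\ge3}(\lambda_j-\lambda_2)^{-2}\Big)^{1/2}\le c\big(\sqrt{2\Sigma}+2\delta\Sigma\big),$$

as one sees by separating the terms with $\lambda_j-\lambda_2\ge\delta$ from the rest. These derivatives are independent of $z(B)$ and $z(B')$. The direction $e'$ is treated in the same way. Thus $|d\Delta||\theta|$ has conditional mean at most $c(1+\Sigma+\sqrt\Sigma/\delta)$.

Put $W=\int(\eta|\mathcal E|+|d\eta||\alpha|)\,dS$. By (2.1),

$$\mathbb EW\le\frac{cab}{\gamma^2}\Big(\sqrt{\frac r\gamma}+\frac rb\Big)=o\Big(\frac{ab}{\gamma^2}\Big).\tag{2.5}$$

Next we apply Stokes' theorem to $\eta\alpha$, removing small discs about the singular points. Near a point with $\lambda_2=\lambda_3$ we have $\delta>0$, so $\alpha$ is bounded and the boundary term tends to zero. Near a crossing, $\pm\theta$ differs by a bounded form from the differential of the argument of $\Theta\circ Q$, which has a nondegenerate zero there. The limiting boundary term therefore has modulus at most $2\pi\eta$. If $\mathcal N$ is the number of crossings in $R$, then

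$$2\pi\mathcal N\ge\frac2{r^2}\int_{R_0}1_{\{\delta<r\}}\,\Delta\tanh\Delta\,dS-W.\tag{2.6}$$

Finally, apply Lemma 2.6 to the images of the segments parallel to the long side. By Fubini's theorem and Markov's inequality, with probability at least $1-\varepsilon/3$ the set $R_0\cap\{\delta<r\}$ has area at least $c'_\varepsilon ab(r/\gamma)^2$.

The variable $|\Delta|$ is independent of $Q(u)$ and has a fixed law without an atom at zero. So the part of this set where $|\Delta|\le s$ has mean area at most $cab(r/\gamma)^2\mathbb P(|\Delta|\le s)$. For small $s=s(\varepsilon)$, that part has area at most $\frac12c'_\varepsilon ab(r/\gamma)^2$ with probability at least $1-\varepsilon/3$. The conclusion follows from (2.5) and (2.6). □

**Lemma 2.8.** *Let $|u_0|=1$, and let $M\subset u_0^\perp$ be compact and convex, with $0\in M$, $|v|\le b$ on $M$, and $w(M)\ge w$. If $b\ll\min(r,\gamma)$ and $r\ll w$, then*

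$$\mathbb P\big(\delta(Q(u_0))\le r\text{ and }u_0+M\text{ contains no crossing}\big)=o(p(r)),$$

*uniformly in $u_0$ and $M$.*

*Proof.* Choose $t\to\infty$ with $tb\ll\min(r,\gamma)$. Put $Q_0=Q(u_0)$ and $\delta_0=\delta(Q_0)$. We work on the event $\delta_0\le r$ and discard events of probability $o(p(r))$.

Let $\Pi$ be the orthogonal projection onto the plane of traceless symmetric matrices supported on the span of the first two eigenvectors of $Q_0$. In this plane, let $z_1=\Pi Q_0,z_2,z_3$ be the vertices of an equilateral triangle centered at zero. They have norm $\delta_0/\sqrt2$.

Given $Q_0$, the map $Jv=\Pi Q(v)$ is standard Gaussian on $u_0^\perp$. By Lemma 2.4, with conditional probability $1-o(1)$ there are $y_1=0,y_2,y_3\in M$ with $Jy_i=z_i-z_1$. Choose them of least norm, and let $T$ be their convex hull.

For $v\in\partial T$ put $X(v)=Q_0+Jv$. This matrix has the same $\zeta$ as $Q_0$, and its gap lies in $[\delta_0/2,\delta_0]$. As $v$ goes around $\partial T$, the matrix $\Pi X(v)$ winds once around zero. So the lowest eigenvector of $X(v)$, followed continuously, changes sign.

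Let $Q'$ be an independent copy of $Q$, and put $\tilde Q=(I-\Pi)Q+\Pi Q'$ on $u_0^\perp$. Given $(Q_0,J)$, the family $\tilde Q$ has the unconditional law of $Q|_{u_0^\perp}$. Consider the homotopy

$$X(v)+\tilde Q(sv)-\Pi Q'(sv),\qquad v\in\partial T,\ 0\le s\le1,\tag{2.7}$$

which ends at $Q(u_0+v)$. We show that its gap stays positive.

For a fixed matrix $X$ and independent GOE matrices $B,B'$, let $\beta(X)$ be the probability that

$$\delta(X+s_1B+s_2B')<\min(\delta(X),r)-c_2tb\quad\text{for some }s_1^2+s_2^2\le b^2.$$

It depends only on the spectrum of $X$. For a suitable $c_2$, inequality (2.3) on a cap of $S^2$ and the homogeneity of $\delta$ give $\mathbb E\beta(Q_0)\le p(r)e^{-t^2}$.

Take 300 equally spaced matrices $X_j$ on the loop $X(\partial T)$, starting at $Q_0$. Every matrix of the loop is within $\delta_0/100$ of one of them. They are functions of $Q_0$ alone, with gaps $\tau_j\delta_0$ for fixed $\tau_j\in[1/2,1]$. By Lemma 2.3(ii),

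$$\sum_j\mathbb E\beta(X_j)\le1200\,p(r)e^{-t^2}=o(p(r)).$$

We apply this to $\tilde Q$ on the plane spanned by $T$, which is determined by $(Q_0,J)$. On that plane, $\Pi Q'$ has norm at most $t$ with conditional probability $1-o(1)$. Outside the discarded events, every matrix in (2.7) therefore has gap at least

$$\delta_0/2-c_2tb-\sqrt2\,(\delta_0/100+tb).$$

This is positive unless $\delta_0\le ctb$, and $p(ctb)=o(p(r))$ by Lemma 2.3(iii).

Hence the lowest eigenvector of $Q(u_0+v)$ also changes sign along $\partial T$. If $u_0+T$ contained no crossing, the lowest eigenlines would form a line bundle over the contractible set $T$, and no sign change could occur. □

It remains to describe the shape of $C^*$. Fix a unit vector $u_0\in C^*$ and put

$$M=\{v\perp u_0:\ |v|\le1,\ u_0+v\in C^*\}.$$

Let $y_0+[-a/2,a/2]e$, with $|e|=1$, be a diameter of $M$. Let $M'$ be the projection of $M-y_0$ onto $e^\perp$, and set

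$$b=\max_{v\in M'}|v|,\qquad w=w(M'),\qquad\Omega=(a+w)w.$$

Then $0\in M'$, $0<b\le a\le2$, and $b\le\sqrt{2\pi}\,w$. Each $v\in M'$ comes from a point $y_0+se+v\in M$ with $|s|\le a/2$. Combining this point, with weight $1/3$, with points of the diameter gives

$$y_0+[-a/6,a/6]e+\tfrac13M'\subset M.\tag{2.8}$$

**Lemma 2.9.** *The cone $C^*$ contains a crossing with probability at most $c\,\Omega/\gamma^2$. Moreover,*

$$c^{-1}\min(1,\Omega)\le\omega(C)\le c\,\Omega.\tag{2.9}$$

*Proof.* Let $u=su_0+v\in C^*$ be a unit vector, with $v\perp u_0$. Since $2u_0+u\in C^*$, we have $v/(2+s)\in M$, and hence $v\in3M$.

Put $E_0=\operatorname{span}(u_0,e)$. The projection of $u$ onto $E_0^\perp$ lies in a fixed translate of $3M'$ containing zero, so its norm is at most $6b\le16w$. The projection onto $E_0$ lies in

$$\{y\in E_0:\ 1-16w\le|y|\le1,\ |\langle y,e\rangle|\le3a\}.$$

This set is covered by $c(1+a/w)$ discs of radius $w$. Thus $C^*\cap S^{m-1}$ is a union of $c(1+a/w)$ compact sets of Gaussian width at most $cw$. Lemma 2.5 gives the first assertion.

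Let $J:\mathbb R^m\to\mathbb R^2$ be standard Gaussian. By separation, its row space misses $\operatorname{int}C$ exactly when its kernel meets $C^*\setminus\{0\}$. Therefore

$$\omega(C)=\mathbb P(\ker J\cap C^*\ne\{0\}).\tag{2.10}$$

This is the probability of a crossing when $n=2$, so $\omega(C)\le c\,\Omega$.

Since $Ju_0$ is independent of $JM$, (2.10) also shows that $\omega(C)$ is at least the mean standard Gaussian measure of $JM$. Fix a large absolute constant $c_3$.

Suppose $w\ge c_3b$. With probability at least $1/2$, we have $|Jy_0|\le10$, $|Je|\ge1/10$, and the conclusion of Lemma 2.4 for $M'$. By (2.8), $JM$ then contains a rectangle centered at $Jy_0$ with sides at least $(a+w)/c$ and $w/c$. Its Gaussian measure is at least $c^{-1}\min(1,\Omega)$.

Suppose $w<c_3b$, so that $\Omega\le cab$. Take $v\in M'$ with $|v|=b$. With probability at least $1/2$, we have $|Jy_0|\le10$ and the singular values of $J$ on $\operatorname{span}(e,v)$ lie in $[1/100,10]$. Then $JM$ contains a parallelogram of area at least $ab/c$ inside a fixed disc. This proves (2.9). □

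## 3. Optimality Conditions

**Theorem 3.1.** *Let $f$ be given by (1.1), and let $C\subset\mathbb R^m$ be an ordering cone. Consider the following statements.*

(a) *$C^*$ contains no crossing.*

(b) *$f$ is $C$-convexlike.*

(c) *$f$ is $C$-subconvexlike.*

(d) *$f-f(\bar x)$ is generalized $C$-subconvexlike for every globally efficient solution $\bar x$ of (VOP).*

(e) *Every globally efficient solution of (VOP) has a multiplier.*

*Each statement implies the next. Almost surely (a), (b), (c) are equivalent. If $m\le n/2$, then almost surely all five are equivalent.*

*Proof.* Assume (a). Let $y$ belong to the closed convex set $\operatorname{conv}f(D)+C$, and fix $y_*\in\operatorname{int}C$. For some $t\ge0$, the point $y-ty_*$ lies on the boundary of this set, where it is supported by some $u\in C^*\setminus\{0\}$. Write $y-ty_*=z+z'$ with $z\in\operatorname{conv}f(D)$ and $z'\in C$. Then $z$ minimizes $\langle u,\cdot\rangle$ on $\operatorname{conv}f(D)$. The least eigenvalue of $Q(u)$ is simple, so $z=f(v_1)$. Hence $y\in f(D)+C$, which proves (b).

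Statement (b) implies (c). Statement (c) is preserved by translation of $f$, so it implies (d).

For (d)⇒(e) we use the separation argument of [1]. If $\bar x$ is globally efficient with cone $H$, then the convex set $\operatorname{cone}_+(f(D)-f(\bar x))+\operatorname{int}C$ misses $-\operatorname{int}H$. A separating functional is nonnegative on $f(D)-f(\bar x)$ and positive on $\operatorname{int}H\supset C\setminus\{0\}$. It is a multiplier.

Conversely, assume that (a) fails and that the conclusions of Lemma 2.2 hold. There is $\varphi\in\operatorname{int}C^*$ for which the lowest eigenspace $V=\operatorname{span}(v_1,v_2)$ of $Q(\varphi)$ is a plane. By Lemma 2.2(i), there is an affine map $P:\mathbb R^m\to\mathbb R^2$ with

$$Pf(v_1\cos t+v_2\sin t)=(\cos2t,\sin2t).\tag{3.1}$$

The minimizers of $\langle\varphi,\cdot\rangle$ on $f(D)+C$ form the set $f(V\cap D)$. By (3.1) this is a nondegenerate ellipse, without its interior. So $f(D)+C=\operatorname{cl}(f(D)+\operatorname{int}C)$ is not convex, and (c) fails.

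Now let $m\le n/2$, and let $P_0$ be the linear part of $P$. For small $\varepsilon>0$, let $\bar x$ minimize $\langle\varphi,f\rangle+\varepsilon|Pf|$ on $D$. The cone

$$H=\{y:\langle\varphi,y\rangle>\varepsilon|P_0y|\}\cup\{0\}$$

is pointed and convex, and its interior contains $C\setminus\{0\}$. A point $x$ with $f(x)-f(\bar x)\in-H\setminus\{0\}$ would give a smaller value than $\bar x$. Thus $\bar x$ is globally efficient.

For small $\varepsilon$ the point $\bar x$ is close to $V\cap D$, so $\nu=Pf(\bar x)/|Pf(\bar x)|$ is defined. By the first-order condition, $\bar x$ is an eigenvector of $Q(u)$, where $u=\varphi+\varepsilon P_0^T\nu\in\operatorname{int}C^*$. By Lemma 2.2(iii), any multiplier of $\bar x$ is a positive multiple of $u$. But (3.1) provides $x'\in V\cap D$ with $Pf(x')=-\nu$, and

$$\langle u,f(x')-f(\bar x)\rangle\le-\varepsilon\big(1+|Pf(\bar x)|\big)<0.$$

So $\bar x$ has no multiplier, and (e) fails. □

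The next theorem determines when these statements are likely to hold.

**Theorem 3.2.** *Let $f$ be given by (1.1), with $m\ge3$, and let $C\subset\mathbb R^m$ be an ordering cone.*

(i) *With probability at least $1-cn^{1/3}\omega(C)$, the mapping $f$ is $C$-convexlike and every globally efficient solution of (VOP) has a multiplier. The constant $c$ does not depend on $n$, $m$, or $C$.*

(ii) *Let $m$ and $C$ depend on $n$, with $n^{1/3}\omega(C)\to\infty$. With probability tending to one, $f$ is not $C$-subconvexlike. If also $m\le n/2$, then with probability tending to one there is a globally efficient solution $\bar x$ that has no multiplier and for which $f-f(\bar x)$ is not generalized $C$-subconvexlike.*

*Proof.* By Lemma 2.9 and (F1), the probability of a crossing in $C^*$ is at most

$$\min(1,cn^{1/3}\Omega)\le cn^{1/3}\omega(C).$$

Theorem 3.1 gives (i).

For (ii), by Theorem 3.1 and its proof, it suffices to show that $C^*$ contains a crossing with probability tending to one. By (2.9), $(a+w)w\gg\gamma^2$. Every subsequence has a further subsequence belonging to one of the three cases below.

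*Case 1: $ab\gg\gamma^2$.* By (2.8), $u_0+M$ contains a rectangle with sides $a/3$ and $b/3$. Lemma 2.7 applies.

In the remaining cases $ab=O(\gamma^2)$, and hence $b=O(\gamma)$. Let $I$ be the radial projection of the segment $u_0+y_0+[-a/6,a/6]e$ to the unit sphere. Its length lies between $a/6$ and $a/3$.

Let $u\in I$ be the image of $\varrho u$, where $1\le\varrho\le\sqrt2$, and let $\pi_u$ be the projection onto $u^\perp$. For $v\in M'$, (2.8) gives

$$\big(\varrho+\tfrac13\langle v,u\rangle\big)u+\tfrac13\pi_uv\in C^*.$$

The coefficient of $u$ lies in $(0,3]$. So $M_u=\frac19\pi_uM'$ satisfies

$$u+M_u\subset C^*,\qquad\max_{v\in M_u}|v|\le b,\qquad w(M_u)\ge(w-b)/9.\tag{3.2}$$

*Case 2: $ab=O(\gamma^2)$ and $w\gg\gamma$.* Fix $u\in I$ and shrink $M_u$ by the factor $\sqrt{\gamma/w}$. The resulting set has radius $o(\gamma)$ and Gaussian width at least $\sqrt{\gamma w}/c$. Apply Lemma 2.8 with $\gamma\ll r\ll\sqrt{\gamma w}$. Since $p(r)\to1$, a crossing exists with probability tending to one.

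*Case 3: $ab=O(\gamma^2)$ and $w=O(\gamma)$.* Here $aw\gg\gamma^2$, so $b\ll w$. Choose $r$ with $\max(b,\gamma^2/a)\ll r\ll w$. Then $r\ll\gamma$.

Let $S$ be the fraction of $I$ on which $\delta(Q(u))\le r$, and let $\mathcal Z$ be the event that $C^*$ contains no crossing. Integrating Lemma 2.8 over $I$ and using (3.2), we obtain

$$\mathbb E[S\,1_{\mathcal Z}]=o\big((r/\gamma)^2\big).$$

By Lemma 2.6, $S\ge c_\varepsilon(r/\gamma)^2$ with probability at least $1-\varepsilon$ for large $n$. Hence $\limsup\mathbb P(\mathcal Z)\le\varepsilon$ for every $\varepsilon>0$. □

For three criteria, the argument also counts the faces at which convexity fails.

**Corollary 3.3.** *Let $m=3$, and let $\mathcal N$ be the number of unit vectors $\varphi\in C^{+i}$ whose set of minimizers on $f(D)+C$ is not convex. Almost surely each such set is an ellipse, and $\mathbb E\mathcal N\le cn^{1/3}\omega(C)$. If $n^{1/3}\omega(C)\to\infty$, then for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$,*

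$$\mathbb P\big(c_\varepsilon n^{1/3}\omega(C)\le\mathcal N\le c_\varepsilon^{-1}n^{1/3}\omega(C)\big)\ge1-\varepsilon.$$

*Proof.* By Lemma 2.2 and (3.1), these vectors are exactly the finitely many unit crossings in $\operatorname{int}C^*$, and each gives an ellipse.

By (2.10), $C^*\cap S^2$ has area $2\pi\omega(C)$. For small $s$ it is covered by $c\,\omega(C)/s^2$ caps of radius $s$. By Lemma 2.5, each cap contains a crossing with probability at most $cs^2/\gamma^2$. Letting $s\to0$, Fatou's lemma bounds $\mathbb E\mathcal N$, and Markov's inequality gives the upper estimate.

For $m=3$ the set $M'$ is a segment, so $\Omega\asymp ab$. The lower estimate follows from (2.8), (2.9), and Lemma 2.7, whose proof counts only crossings interior to the rectangle. □

*Remark 3.4.* (1) Theorem 3.1 of [1] gives generalized convexity as a sufficient condition. For (1.1) with $m\le n/2$, it is almost surely also necessary for the multiplier rule to hold at every globally efficient solution.

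(2) Every fixed ordering cone with $m\ge3$ has $\omega(C)>0$. A convex range $f(D)$ would make $f$ convexlike. Thus the joint range of three independent GOE forms is nonconvex with probability tending to one, and Brickman's theorem [6] does not extend to three forms even for typical data.

(3) Theorem 3.2 locates the threshold. It does not give the limiting probability when $n^{1/3}\omega(C)$ tends to a positive constant.

## 4. Application

We first return to (VEPC). The bifunctions below need not have the form $f(y)-f(x)$, since the criteria may be weighted in a way that depends on $x$.

**Theorem 4.1.** *Let $f$ be given by (1.1), and let $C_0\subset\mathbb R^m$ be an ordering cone. With probability at least $1-cn^{1/3}\omega(C_0)$, the conclusion below holds simultaneously for all problems (VEPC) such that*

(i) *$g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$;*

(ii) *for each $x\in A$ there are a vector $z_x$ and a linear map $L_x$ with $L_x(C_0)\subset C\times K$ and $(F(x,y),g(y))=L_xf(y)+z_x$ for all $y\in D$.*

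*A point $\bar x\in A$ is globally efficient if and only if there are $\varphi\in C^{+i}$ and $\psi\in K^*$ with*

$$\langle\psi,g(\bar x)\rangle=0,\qquad\langle\varphi,F(\bar x,y)\rangle+\langle\psi,g(y)\rangle\ge0,\quad\forall y\in D.\tag{4.1}$$

*Proof.* By Theorem 3.2(i), $f(D)+C_0$ is convex with the stated probability. On this event,

$$L_xf(D)+z_x+C\times K=L_x(f(D)+C_0)+z_x+C\times K$$

is convex for every $x\in A$. So $(F(\bar x,\cdot),g)$ is generalized $C\times K$-subconvexlike. Under this condition and (i), [1, Theorem 3.1] states that global efficiency is equivalent to (4.1). □

For the usual componentwise order, the threshold says how closely the criteria must agree.

**Theorem 4.2.** *Let $m=m(n)\ge3$ and $0\le\rho=\rho(n)<1$. Let $C=\mathbb R^m_+$ and*

$$f_i(x)=x^T\big(\sqrt\rho\,B_0+\sqrt{1-\rho}\,B_i\big)x,\qquad i=1,\dots,m,$$

*where $B_0,\dots,B_m$ are independent GOE matrices. The probability that $f$ is $C$-convexlike tends to one if $n^{1/3}(1-\rho)\log m\to0$, and to zero if $n^{1/3}(1-\rho)\log m\to\infty$, as $n\to\infty$. If $m\le n/2$, the same holds for the probability that every globally efficient solution of (VOP) has a multiplier.*

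*Proof.* Let $R$ be the $m\times m$ matrix with diagonal entries $1$ and all other entries $\rho$. Then $R^{-1/2}f$ has the law (1.1), and the ordering cone becomes $\tilde C=R^{-1/2}\mathbb R^m_+$. By (2.10),

$$\omega(\tilde C)=\mathbb P\big(-\sqrt\rho\,\xi_0\in\sqrt{1-\rho}\,\operatorname{conv}\{\xi_1,\dots,\xi_m\}\big),$$

where the $\xi_i$ are independent standard Gaussian vectors in the plane.

For $\rho\ge1/2$, this is at most $(1-\rho)\,\mathbb E\max_{i\ge1}|\xi_i|^2\le c(1-\rho)\log m$.

On the other hand, with probability at least $1/c$ the polygon $\operatorname{conv}\{\xi_1,\dots,\xi_m\}$ contains the disc of radius $\sqrt{\log m}/c$ about zero. For large $m$, this follows from Lemma 2.4 applied to the convex hull of zero and the coordinate vectors, whose Gaussian width is of order $\sqrt{\log m}$. For bounded $m$, the first three points suffice.

Hence $\omega(\tilde C)\asymp\min(1,(1-\rho)\log m)$, and Theorem 3.2 applies. □

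*Remark 4.3.* Thin dual cones give a different scale. Take two GOE criteria with correlation $\rho\in[0,1)$ and one independent GOE constraint function $g$. After the same change of coordinates, the dual of $\mathbb R^3_+$ cuts out a spherical triangle of area $\arccos\rho$, so $\omega=(\arccos\rho)/(2\pi)$. By Theorem 3.2, the probability that $(f_1,f_2,g)$ is $\mathbb R^3_+$-convexlike tends to one if $1-\rho\ll n^{-2/3}$, and to zero if $1-\rho\gg n^{-2/3}$.
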